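# Telling cause from effect in linear dynamical systems with random feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction of a causal link between two time series can be inferred by checking whether the spectrum of the putative cause is uncorrelated with the squared gain of the filter that produces the effect. This method rests on a theorem of Shajarisales, Janzing, Schölkopf and Besserve: for a long random filter without feedback, the spectral dependency ratio concentrates at 1. They conjectured a similar result for autoregressive models. We extend their theorem to filters with isotropic feedback of any strength, and show that feedback of order $q$ produces deviation probabilities of exact order $1/\log q$. When the cause is also autoregressive, we determine the asymptotic value of the ratio for all independent isotropic priors. The conjecture holds for priors that yield causal recursions with probability bounded below. For coefficient vectors of fixed energy and equal orders it fails, and the limit is $1/3$. We also prove exponential bounds on the probability of inferring the wrong direction.

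## 1 Introduction

When a system cannot be manipulated, the direction of influence between its parts has to be inferred from recordings. This requires an assumption about how the data arise. One such assumption is that the cause and the mechanism acting on it are chosen independently. For high-dimensional linear maps it leads to the Trace Method [3], and for stationary time series to the Spectral Independence Criterion (SIC) of [1].

The main theorem of [1] supports SIC for Finite Impulse Response (FIR) filters with randomly rotated coefficients. Later work [2] showed that the resulting inference rule is consistent for FIR filters with i.i.d. coefficients, without giving a rate. Neither result covers feedback, which is part of the Vector Autoregressive (VAR) models common in applications. Section 3.2 of [1] conjectures that concentration persists in these models when the coefficients are drawn independently from a suitable symmetric distribution. The difficulty is that random feedback puts poles very close to the unit circle, so the Lipschitz estimates behind the FIR theorem are unavailable.

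In this paper, we treat feedback by sorting the resonances of a filter according to their height. This gives a concentration theorem for autoregressive moving average (ARMA) filters that contains the theorem of [1]. It also gives an explicit asymptotic formula for VAR models, which decides the conjecture for all independent isotropic priors. Finally, we bound the error probability of the inference rule, with matching lower bounds in the FIR case. Overall, independently drawn cause and mechanism can violate spectral independence by a constant factor, while the rule still finds the true direction.

## 2 SIC for ARMA filters

### 2.1 Notations and generative model

For $v\in\mathbb R^n$ write $\hat v(\nu)=\sum_{k=1}^n v_ke^{-2\pi \mathrm ik\nu}$, and let $\langle\cdot\rangle$ denote the average over $[-1/2,1/2]$. The cause $\mathbf X$ is a real weakly stationary process with continuous power spectral density $S_{xx}\not\equiv0$. Put
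$$s=S_{xx}/\langle S_{xx}\rangle,\qquad K=\max_\nu s(\nu).$$
The mechanism and its transfer function are
$$Y_t=\sum_{k=1}^q b_kY_{t-k}+\sum_{k=1}^m c_kX_{t-k},\qquad \hat h=\frac{\hat c}{1-\hat b}.\tag{1}$$
The forward and backward spectral dependency ratios (SDRs) of [1] are determined by
$$\rho_{X\to Y}=\frac{\langle s|\hat h|^2\rangle}{\langle|\hat h|^2\rangle},\qquad \rho_{X\to Y}\,\rho_{Y\to X}=\frac1{\langle|\hat h|^2\rangle\langle|\hat h|^{-2}\rangle}.\tag{2}$$
SIC postulates $\rho_{X\to Y}\approx1$, and the inference rule selects the direction with the larger ratio.

We apply the random rotation of [1] to both coefficient vectors. Thus $b$ is uniform on the sphere of radius $r_b\ge0$ in $\mathbb R^q$, with $q\ge3$. Independently, $c$ is uniform on the unit sphere of $\mathbb R^m$, since its length does not affect (2). The FIR model is the case $r_b=0$. Results that are uniform in the radius extend, by conditioning, to all spherically symmetric priors.

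By a dimension count, $\hat c$ and $1-\hat b$ almost surely have no real zeros. Hence (1) defines a filter with summable impulse response, which may be two-sided, as allowed in [1]. We call the recursion *causal* if $1-\sum b_kz^k$ has no zero in $|z|\le1$. Reflecting the interior zeros across the unit circle multiplies $|1-\hat b|$ by a constant, so every realization has a causal version with the same SDRs.

Throughout, $\kappa$ and $C$ denote positive universal constants.

### 2.2 Concentration of the forward ratio

The following result extends Theorem 1 of [1] to filters with feedback.

**Theorem 1 (concentration of measure for ARMA filters).** *For all $m\ge1$, $q\ge3$, $r_b\ge0$ and $\varepsilon>0$,*
$$\mathbb P\big(|\rho_{X\to Y}-1|>\varepsilon\big)\le 2\exp\Big(-\frac{\kappa m\varepsilon^2}{K(1+\varepsilon)}\Big)+C\,\frac{1+\varepsilon}{\varepsilon}\,\frac{\log(K\log q)}{\log q}.$$

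All proofs are in the supplementary material. By Theorem 1, SIC holds asymptotically whenever $q\to\infty$, $K=o(m)$ and $K=q^{o(1)}$, however strong the feedback. Taking $r_b=0$ and $q\to\infty$ removes the second term and recovers the FIR theorem, with $K$ in place of $K^2$ for $\varepsilon\le1$.

The slow decay in $q$ occurs for every non-white input.

**Proposition 1 (exact order of deviations).** *Fix $r_b>0$, a non-constant $S_{xx}$ and $0<\varepsilon<K-1$. There are $\kappa',C'>0$, depending on these data, such that for all large $q$ and all $m$,*
$$\frac{\kappa'}{\log q}\le\mathbb P\big(|\rho_{X\to Y}-1|>\varepsilon\big)\le\frac{C'}{\log q}+2e^{-\kappa'm}.$$

### 2.3 Identifiability results

The inference rule is far more reliable than Proposition 1 might suggest. Let $P_{\rm err}=\mathbb P(\rho_{Y\to X}\ge\rho_{X\to Y})$.

**Theorem 2 (error probability of the inference rule).**

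*(i) For all $m,q,r_b$ and $0<\eta\le1$,*
$$\mathbb P(\rho_{X\to Y}\rho_{Y\to X}\ge\eta)\le2\exp(-me^{-C/\eta}).$$
*In particular, if $s_{\min}=\min s>0$, then $P_{\rm err}\le2\exp(-me^{-C/s_{\min}^2})$.*

*(ii) For FIR filters, $P_{\rm err}\le4e^{-\kappa m/K}$. For each non-constant $S_{xx}$ there is $C'$ such that $P_{\rm err}\ge e^{-C'm}$ for all large $m$.*

*(iii) For FIR filters and all large $m$,*
$$\kappa(\log m)^{-1/4}\le\sup_{S_{xx}}P_{\rm err}\le C(\log m)^{-1/4}.$$

By (iii), the rule is consistent for FIR filters uniformly over all inputs, including those whose forward SDR does not concentrate.

### 2.4 Relation to earlier bounds

The first term in Theorem 1 is a standard Bernstein bound for a quadratic form, and we claim no novelty for it. The sharper Trace Method inequality of [4] has the same form as the bound of [1] in the rank-one case relevant here.

Theorem 2 in the arXiv version of [2] states an FIR bound with $m^3$ in place of $m$ in the exponent. That rate cannot hold. If $s_k$ is the lag-$k$ autocorrelation of $\mathbf X$, fact (F2) below gives, for FIR filters,
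$$\operatorname{Var}\rho_{X\to Y}=\frac4{m+2}\sum_{k=1}^{m-1}\Big(1-\frac km\Big)s_k^2 .$$
This has order $1/m$ for every non-white input, whereas the stated bound would force $O(m^{-3})$.

The closest probabilistic work concerns the minimum modulus of a normalized random polynomial of degree $n$, which has order $1/n$ [5, 6, 7]. Our bounds on the minimum are elementary versions of estimates in that literature. The SDR requires control of all levels above the minimum, and in VAR models for two polynomials at once.

## 3 SIC for random vector autoregressive models

### 3.1 Limit of the forward ratio

Now let the cause satisfy $X_t=\sum_{k=1}^pa_kX_{t-k}+\epsilon_t$ with white noise $\epsilon$, so that $S_{xx}\propto|1-\hat a|^{-2}$. The vector $a$ is uniform on the sphere of radius $r_a$ in $\mathbb R^p$ and independent of $b,c$. As in the conjecture of [1], there is no additive noise in (1). We read that conjecture as the assertion that $\rho_{X\to Y}\to1$ in probability as the orders grow.

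Define $w_n(0)=0$ and
$$w_n(r)=\Big(1+\frac{r^2e^{1/r^2}}{2(1+r^2)\log n}\Big)^{-1},\qquad 
\Psi(\theta)=\begin{cases}\theta,&0\le\theta\le\frac12,\\[2pt] \frac13\big(4-\theta-\theta^{-1}\big),&\frac12\le\theta\le1.\end{cases}$$

**Theorem 3 (asymptotic SDR of isotropic VAR models).** *Let $\theta=\log\min(p,q)/\log\max(p,q)$. As $p,q\to\infty$,*
$$\rho_{X\to Y}-\big[1-w_p(r_a)\,w_q(r_b)\,\Psi(\theta)\big]\longrightarrow0$$
*in probability, uniformly in $m\ge1$ and $r_a,r_b\ge0$.*

The weight $w_n(r)$ is the share of power carried by sharp resonances. It tends to $1$ if $\liminf r^2\log\log n>1$, and to $0$ if $\limsup r^2\log\log n<1$. The loss $\Psi$ arises because high resonances are few and narrow. For $p=q$, frequencies with both $|1-\hat a|\approx q^{-\alpha}$ and $|1-\hat b|\approx q^{-\beta}$ occur only when $2\alpha+\beta\le1$ or $\alpha+2\beta\le1$. This region fills one third of the unit square.

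### 3.2 Consequences for the conjecture

By Theorem 3, $\rho_{X\to Y}\to1$ if and only if $w_p(r_a)w_q(r_b)\theta\to0$. The following cases are of most interest.

**Corollary 1.** *Let $p,q\to\infty$.*

*(a) If the radii are bounded away from zero and $\log p\sim\log q$, then $\rho_{X\to Y}\to1/3$ in probability.*

*(b) Suppose $a,b$ have independent spherically symmetric priors under which both recursions are causal with probability bounded away from zero. Conditionally on this event, $\rho_{X\to Y}\to1$ in probability.*

*(c) If also $m\to\infty$, then $P_{\rm err}\to0$ uniformly in the radii.*

Theorem 3 also shows that the term $\log K/\log q$ in Theorem 1 is needed. Take fixed positive radii and $p=\lfloor q^\theta\rfloor$ with $0<\theta\le1/2$. Then $K\le p^3$ with probability tending to one, by Lemmas 2, 3 and 5 below, while $1-\rho_{X\to Y}\to\theta$.

## 4 Conclusion

We have extended the concentration theorem behind SIC to filters with feedback, decided the VAR conjecture for independent isotropic priors, and obtained rates for the error of the inference rule. One practical consequence is that a forward SDR well below 1 need not indicate any dependence between cause and mechanism.

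The results concern exact spectra and noiseless mechanisms, and the constants are not optimized. They do not cover conditioning on causality when its probability tends to zero. This happens at high orders for the fixed-variance rejection sampler in the experiments of [1], and that case remains open.

## References

[1] N. Shajarisales, D. Janzing, B. Schölkopf, M. Besserve. Telling cause from effect in deterministic linear dynamical systems. ICML 2015. arXiv:1503.01299.

[2] M. Besserve, N. Shajarisales, D. Janzing, B. Schölkopf. Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. PMLR 177, 2022. arXiv:2110.15595.

[3] D. Janzing, P. Hoyer, B. Schölkopf. Telling cause from effect based on high-dimensional observations. ICML 2010. arXiv:0909.4386.

[4] A. Jambulapati, H. Hasson, Y. Park, Y. Wang. Testing causality for high dimensional data. arXiv:2303.07774.

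[5] S. Konyagin, W. Schlag. Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle. Trans. Amer. Math. Soc. 351, 1999.

[6] O. Yakir, O. Zeitouni. The minimum modulus of Gaussian trigonometric polynomials. arXiv:2006.08943.

[7] N. Cook, H. Nguyen. Universality of the minimum modulus for random trigonometric polynomials. arXiv:2101.07203.

[8] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 1967.

# Supplementary Material

All functions that we average are even, so we work on $[0,1/2]$ and let $\langle\cdot\rangle$ be the average there. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants unless stated otherwise. Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\zeta$ denote a standard Gaussian vector. We use four standard facts.

**(F1)** Let $T:\mathbb R^n\to\mathbb R^j$ be linear and onto, with $j\le4$ and $n$ large, and let $\Gamma$ be the covariance of $Tu$. Then $\Gamma^{-1/2}Tu$ has density proportional to $(1-|y|^2/n)_+^{(n-j-2)/2}$. This density is uniformly within $O(1/n)$ of the standard Gaussian density.

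**(F2)** For a unit vector $v$, $\mathbb P(|v^\top u|>t)\le2e^{-nt^2/2}$. For positive semidefinite $H$,
$$\mathbb E(u^\top Hu)^2=\frac{(\operatorname{tr}H)^2+2\operatorname{tr}H^2}{n(n+2)}\le3(\mathbb E\,u^\top Hu)^2 .$$
In particular $\mathbb E|\hat c(\nu)|^2=1$ and $\mathbb E|\hat c(\nu)|^4\le3$.

**(F3)** For $v\in\mathbb R^n$, Bernstein's inequality gives $\|\hat v'\|_\infty\le2\pi n\|\hat v\|_\infty$. Hence $\|\hat v\|_\infty$ is at most twice the maximum of $|\hat v|$ over $7n$ equally spaced points of a period.

**(F4)** If $\Phi$ is $L$-Lipschitz, then $\mathbb P(\Phi(\zeta)\le\mathbb E\Phi(\zeta)-t)\le e^{-t^2/(2L^2)}$. If $A=-A$, then $\mathbb P(\zeta\in v+A)\ge e^{-\|v\|^2/2}\mathbb P(\zeta\in A)$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [8].

## A Lemmas on a single random recursion

Let $n$ be large, $\ell=\log n$, $0\le\mu\le\ell^2$ and $F=\mu-\hat u$. A recursion with coefficients $ru$ corresponds to $\mu=1/r$, because $1-r\hat u=rF$. Put
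$$d(\nu)=\min(\nu,\tfrac12-\nu),\qquad\mathcal B=\{\nu: d(\nu)\ge n^{-1/2}\},\qquad x_0=\frac1{n\ell^3}.$$
Let $Z$ be a complex Gaussian variable with density $\gamma(z)=\pi^{-1}e^{-|z|^2}$.

**Lemma 1.** *(a) If $d(\nu)>0$, the density of $\hat u(\nu)$ is $\lesssim1/\min(1,nd(\nu))$. For $\nu\in\mathcal B$ it equals $\gamma(z)+O(n^{-1/2})$.*

*(b) For distinct $\nu,\nu'\in\mathcal B$, the joint density of $\hat u(\nu),\hat u(\nu')$ is $\lesssim\tau^{-2}$, where $\tau=\min(1,n|\nu-\nu'|)$. If $|\nu-\nu'|\ge n^{-1/2}$, it equals $\gamma(z)\gamma(z')+O(n^{-1/2})$.*

*Proof.* Multiplying $\hat u(\nu)$ by $e^{\pi \mathrm i(n+1)\nu}$ does not affect the claims. The real and imaginary parts then become uncorrelated processes with covariances
$$\tfrac12\big(D(\nu-\nu')\pm D(\nu+\nu')\big),\qquad D(t)=\frac{\sin\pi nt}{n\sin\pi t}.$$
With $\|t\|$ the distance to $\mathbb Z$, we have $|D(t)|\le1/(2n\|t\|)$ and $1-|D(t)|\gtrsim\min(1,n\|t\|)^2$.

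At one point the covariance has eigenvalues $(1\pm D(2\nu))/2$, so (F1) gives (a). At two points of $\mathcal B$ at distance at least $n^{-1/2}$, the covariance is $\frac12\mathrm{Id}+O(n^{-1/2})$. This gives the second claim of (b).

For the first claim, let $R$ be the real or the imaginary part, and consider the pair
$$R(\nu)+R(\nu'),\qquad (R(\nu)-R(\nu'))/\tau .$$
The first term of the covariance contributes a diagonal matrix with entries $1+D(\nu-\nu')$ and $(1-D(\nu-\nu'))/\tau^2$. Both are $\gtrsim1$, since $D\ge-1/2$ on $[-1/2,1/2]$. Up to sign, the second term contributes the entries
$$\frac{D(2\nu)+2D(\nu+\nu')+D(2\nu')}2,\quad\frac{D(2\nu)-D(2\nu')}{2\tau},\quad\frac{D(2\nu)-2D(\nu+\nu')+D(2\nu')}{2\tau^2}.$$
Each is $O(n^{-1/2})$, because $|D^{(j)}|\lesssim n^{j-1/2}$ on $[2n^{-1/2},1-2n^{-1/2}]$ for $j\le2$. So the covariance of $(R(\nu),R(\nu'))$ has determinant $\gtrsim\tau^2$. The full covariance has determinant $\gtrsim\tau^4$, and (F1) applies. ∎

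**Lemma 2.** *There is an event $\mathcal G$, determined by $u$, with $\mathbb P(\mathcal G^c)\lesssim\ell^{-2}$, on which $|\hat u|\le\ell$, $|F'|\le2\pi n\ell$ and $|F|>x_0$ everywhere. Moreover, $\mathbb E[1_{\mathcal G}|F(\nu)|^{-2}]\lesssim\ell^4$ for every $\nu$.*

*Proof.* Let $\mathcal G$ consist of three conditions: $\|\hat u\|_\infty\le\ell$; both $|F(0)|$ and $|F(1/2)|$ are at least $2\ell^{-2}$; and $\min|F|>x_0$.

By (F2) and (F3), the first fails with probability at most $28ne^{-\ell^2/32}$, and it implies the derivative bound. By (F1) with $j=1$, the second fails with probability $O(\ell^{-2})$. Together they give $|F|\ge\ell^{-2}$ wherever $d\le d_0:=1/(2\pi n\ell^3)$.

If the first two conditions hold and the third fails, the set $\{d>d_0,\ |F|\le2x_0\}$ has length at least $x_0/(2\pi n\ell)$. By Lemma 1(a), its expected length is
$$\lesssim x_0^2\int_{d_0}^{1/4}\frac{d\nu}{\min(1,n\nu)}\lesssim x_0^2 .$$
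Markov's inequality bounds the probability of this case by $O(x_0n\ell)=O(\ell^{-2})$.

The last claim is immediate if $d(\nu)\le d_0$. Otherwise $F(\nu)$ has density $\lesssim\ell^3$, and the expectation is $\lesssim1+\ell^3\int_{x_0}^1dx/x\lesssim\ell^4$. ∎

Let $g(x)=\mathbb P(|\mu-Z|\le x)$, so that $g(x)\le\min(1,x^2)$. Define a normalizing constant and a probability measure on $[x_0,n]$ by
$$M=\int_{x_0}^n\frac{2g(x)}{x^3}\,dx,\qquad\lambda(dx)=\frac{2g(x)}{Mx^3}\,dx .$$

**Lemma 3.** *Uniformly in $\mu$, we have $M\sim2e^{-\mu^2}\ell+(1+\mu^2)^{-1}$. In particular $M\gtrsim\ell^{-4}$. On $[x_0,\ell^{-3}]$,*
$$\lambda(dx)=(1+o(1))\,w\,\frac{dx}{\ell x},\qquad w=\frac{2e^{-\mu^2}\ell}{2e^{-\mu^2}\ell+(1+\mu^2)^{-1}} .$$
*For $\mu=1/r$ we have $w=w_n(r)$.*

*Proof.* For $x\le\ell^{-3}$ we have $g(x)=x^2e^{-\mu^2}(1+O(1/\ell))$. This range therefore contributes $(2+o(1))e^{-\mu^2}\ell$ to $M$. For the remaining range we may pass to a subsequence on which $\mu$ is bounded or tends to infinity.

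If $\mu$ is bounded, the remaining contribution is $O(\log\ell)$. Both it and $(1+\mu^2)^{-1}$ are negligible.

If $\mu\to\infty$, we split further. On $[\ell^{-3},1/\mu]$ we have $g(x)\lesssim x^2e^{-\mu^2}$, which contributes $O(e^{-\mu^2}\log\ell)$. On $[1/\mu,\mu-\sqrt\mu]$ we have $g\le e^{-\mu}$, which contributes $o(\mu^{-2})$. Since $g\ge1-e^{-\mu}$ beyond $\mu+\sqrt\mu$, the rest contributes $(1+o(1))\mu^{-2}$. The claims follow. ∎

We now decompose $|F|^{-2}$ by level. Put
$$I_x(\nu)=1\{|F(\nu)|\le x\},\qquad\xi_x=\frac{I_x-g(x)}{x^2},\qquad Q=\frac{1_{\mathcal G}|F|^{-2}}M .$$
On $\mathcal G$ we have $x_0<|F|<n$, so
$$|F|^{-2}-n^{-2}=\int_{x_0}^nI_x\,\frac{2\,dx}{x^3}=M+\int_{x_0}^n\xi_x\,\frac{2\,dx}x.\tag{3}$$
Lemmas 1–3 give
$$\mathbb EI_x(\nu)=g(x)+O(x^2n^{-1/2})\quad(\nu\in\mathcal B),\qquad\mathbb EQ(\nu)\lesssim\ell^8\quad(\text{all }\nu).\tag{4}$$

**Lemma 4.** *For $\nu,\nu'\in\mathcal B$ and $x>0$, we have $|\mathbb E\,\xi_x(\nu)\xi_x(\nu')|\lesssim(\chi+\phi_x)(\nu-\nu')$, where*
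$$\chi(t)=n^{-1/2}+1\{|t|<n^{-1/2}\},\qquad\phi_x(t)=\min\big(x^{-2},(nt)^{-2}\big).$$
*Consequently, for a random function $f$ independent of $u$ and supported on $\mathcal B$,*
$$\mathbb E\langle f\xi_x\rangle^2\lesssim\mathbb E\langle f^2\rangle\Big(n^{-1/2}+\frac1{nx}\Big).\tag{5}$$

*Proof.* If $|\nu-\nu'|\ge n^{-1/2}$, Lemma 1 gives $\mathbb EI_x(\nu)I_x(\nu')=g(x)^2+O(x^4n^{-1/2})$. In all cases it gives $\mathbb EI_x(\nu)I_x(\nu')\lesssim\min(x^2,x^4\tau^{-2})$. Expanding the product and using (4) proves the first claim. For (5), use $2|f(\nu)f(\nu')|\le f(\nu)^2+f(\nu')^2$. The integrals of $\chi$ and $\phi_x$ over $[-1/2,1/2]$ are at most $3n^{-1/2}$ and $4/(nx)$. ∎

**Lemma 5.** *Let $f\ge0$ be independent of $u$, with $\mathbb E\langle f\rangle\le2$ and $\mathbb E\langle f^2\rangle\le\Lambda$, where $1\le\Lambda\le n^{1/4}$. Then*
$$\mathbb E\,|\langle fQ\rangle-\langle f\rangle|\lesssim\frac{\log(\Lambda\ell)}\ell .$$

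*Proof.* By Cauchy–Schwarz, $\mathbb E\langle f1_{\mathcal B^c}\rangle\lesssim n^{-1/8}$. By (4), the set $\mathcal B^c$ thus contributes $O(\ell^8n^{-1/8})$, and we may assume that $f$ is supported on $\mathcal B$. The event $\mathcal G^c$ contributes $O(\ell^{-2})$. By (3), it remains to bound
$$\frac1M\int_{x_0}^n\mathbb E|\langle f\xi_x\rangle|\,\frac{dx}x .$$
Let $x_1=\Lambda\ell^{12}/n\le\ell^{-3}$. For $x\ge x_1$, (5) gives $\mathbb E|\langle f\xi_x\rangle|\lesssim\ell^{-6}$. This range contributes $O(\ell^4\cdot\ell\cdot\ell^{-6})=O(1/\ell)$. For $x\le x_1$, (4) gives $\mathbb E|\xi_x|\le2g(x)/x^2+O(n^{-1/2})$. This range contributes
$$\lesssim\lambda([x_0,x_1])+\ell^5n^{-1/2}\lesssim\frac{\log(\Lambda\ell)}\ell$$
by Lemma 3. ∎

## B Proof of Theorem 1

We first record the standard bound for the feedforward part.

**Lemma 6.** *Let $\rho_0=\langle s|\hat c|^2\rangle$. For $t>0$,*
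$$\mathbb P(|\rho_0-1|>t)\le2\exp\Big(-\frac{3mt^2}{32K(1+t)}\Big).$$

*Proof.* The quadratic form $\rho_0$ has eigenvalues $\sigma_i\in[0,K]$ with $\sum\sigma_i=m$. It has the law of $\sum\sigma_i\zeta_i^2/\sum\zeta_i^2$, and we may assume $t\le K$. The two tail events are $\sum y_i\zeta_i^2>0$ with $y_i=\pm(\sigma_i-1)-t$. Here
$$\sum y_i=-mt,\qquad|y_i|\le2K,\qquad\sum y_i^2\le mK(1+t).$$
For $|z|\le1/4$ we have $\mathbb Ee^{z\zeta_1^2}\le e^{z+2z^2}$. The exponential Markov inequality with parameter $t/(8K(1+t))$ gives the claim. ∎

*Proof of Theorem 1.* Take $n=q$ and $b=r_bu$. After enlarging $C$, the bound is trivial unless $q$ is large and $3K\le q^{1/4}$.

If $r_b\ge\ell^{-2}$, use $Q$ as above with $\mu=1/r_b$. Otherwise put $Q=1\{\|\hat u\|_\infty\le\ell\}\,|1-\hat b|^{-2}$. This equals $1+O(1/\ell)$ on the indicated event, so the conclusion of Lemma 5 still holds.

Apply Lemma 5 with $\Lambda=3K$ to $f_1=s|\hat c|^2$ and $f_2=|\hat c|^2$, and write $e_j=\langle f_jQ\rangle-\langle f_j\rangle$. Suppose $|\rho_0-1|\le\varepsilon/4$ and $|e_1|,|e_2|\le\min(1,\varepsilon)/4$. Then $Q\not\equiv0$ and
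$$|\rho_{X\to Y}-1|=\Big|\frac{\rho_0+e_1}{1+e_2}-1\Big|\le\varepsilon .$$
Lemma 6 and Markov's inequality bound the probabilities that these conditions fail. ∎

## C Proof of Proposition 1

Here $n=q$, $\mu=1/r_b$ is fixed, and $M\asymp\ell$. Constants may depend on $\mu$, $s$ and $\varepsilon$.

**Lemma 7.** *For $\nu\in\mathcal B$, $|z|\le\mu+1$ and $v\in\mathbb C^n$, we have $\mathbb E\big[|v^\top u|^2\mid\hat u(\nu)=z\big]\lesssim\|v\|^2/n$.*

*Proof.* The condition fixes the projection of $u$ on a plane. This projection has norm $O(n^{-1/2})$, since the covariance of $\hat u(\nu)$ is close to $\frac12\mathrm{Id}$. The remaining component is isotropic in $n-2$ dimensions and has norm at most 1. ∎

*Upper bound.* Let $x_*=1/(n\ell)$. If $\min_{\mathcal B}|F|\le x_*$, then either $|F(1/4)|\le2x_*$ or $\int_{\mathcal B}I_{2x_*}|F'|\ge x_*$. The first event has probability $O(x_*^2)$. The integral has mean $O(nx_*^2)$ by Lemmas 1 and 7. So, outside probability $O(1/\ell)$, the event $\mathcal G$ holds and $\min_{\mathcal B}|F|>x_*$.

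On this event, average (3) against $f_j1_{\mathcal B}$, with $f_j$ as in Section B. The range $[x_0,x_*]$ contributes $O(\log\ell)$, because there $I_x=0$ on $\mathcal B$. By (5), the integral over $[x_*,n]$ has $L^2(\mathbb P)$ norm
$$\lesssim\int_{x_*}^n\big(n^{-1/4}+(nx)^{-1/2}\big)\frac{dx}x\lesssim\sqrt\ell .$$
The contribution of $\mathcal B^c$ to $e_j$ has $L^1(\mathbb P)$ norm $O(\ell^8n^{-1/2})$. After dividing by $M$, the Chebyshev and Markov inequalities give $\mathbb P(|e_j|>\min(1,\varepsilon)/4)\lesssim1/\ell$. We conclude as in Section B.

*Lower bound.* Choose $\varepsilon'\in(\varepsilon,K-1)$ and a closed interval $J\subset(0,1/2)$ of positive length on which $s\ge1+\varepsilon'$. Let $J_0$ be its middle third. Put $x=1/(Ln\ell)$, where the constant $L\ge1$ is chosen at the end. The constants below do not depend on $L$.

Fix $\nu\in J_0$ and condition on $I_x(\nu)=1$, an event of probability $\asymp x^2$. Let $N=[\nu,\nu+x/n]$. Lemma 7, applied to $F(\nu')-F(\nu)$, shows that $\int_N|F|^2$ has conditional mean $O(x^3/n)$. By Cauchy–Schwarz, $\int_N|F|^{-2}\ge(x/n)^2/\int_N|F|^2$. Hence, for some $\kappa_1>0$,
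$$\int_J|F|^{-2}\ge\kappa_1L\ell\tag{6}$$
with conditional probability at least $3/4$.

For $\nu'\in\mathcal B\setminus J$, Lemma 1(b) shows that the conditional density of $F(\nu')$ is bounded. Hence, for some $C_1$,
$$\int_{\mathcal B\setminus J}\max(|F|,x_0)^{-2}\le C_1\ell\tag{7}$$
with conditional probability at least $3/4$.

Let $\mathcal E$ be the event that (6) and (7) both hold, and let $V=\int_{J_0}I_x$. Integrating over $\nu$ gives $\mathbb E[V1_{\mathcal E}]\ge\frac12\mathbb EV\gtrsim x^2$. By (5), $\mathbb EV^2\lesssim x^3/n$. Cauchy–Schwarz then yields
$$\mathbb P(\mathcal E)\gtrsim nx=\frac1{L\ell}.$$
Discard $\mathcal G^c$ and the event $1_{\mathcal G}\int_{\mathcal B^c}|F|^{-2}>1$. By Lemma 2 their total probability is $O(\ell^{-2})$. Thus, for some $\kappa_2>0$ and all large $n$,
$$\int_J|F|^{-2}\ge\kappa_2L\int_{J^c}|F|^{-2}$$
with probability $\gtrsim1/(L\ell)$.

Fix such a $u$, and let $H_1,H_2$ be the integrals of $|\hat c|^2|F|^{-2}$ over $J$ and $J^c$. By (F2) and the Paley–Zygmund inequality, $H_1\ge\frac12\mathbb E_cH_1$ with probability at least $1/12$. By Markov's inequality, $H_2>24\,\mathbb E_cH_2$ with probability at most $1/24$. So $H_1\ge\kappa_2LH_2/48$ with probability at least $1/24$. For $L$ large enough, this implies
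$$\rho_{X\to Y}\ge(1+\varepsilon')\frac{H_1}{H_1+H_2}>1+\varepsilon.\qquad∎$$

## D Proof of Theorem 2

Both ratios are scale invariant, so we may replace $\hat c$ by $G=m^{-1/2}\hat\zeta$, with $\zeta$ standard Gaussian in $\mathbb R^m$.

*(i)* Condition on $b$. Let $A_+$ and $A_-$ be the sets where $|1-\hat b|^{-2}$ is at least, respectively at most, its median. Each has relative measure at least $1/2$. For $0<\delta<1$ put
$$\Phi_1=\langle1_{A_+}|G|\rangle,\qquad\Phi_2=\langle1_{A_-}\max(|G|,\delta)^{-2}\rangle .$$
The median cancels in the product, so $\langle|\hat h|^2\rangle\langle|\hat h|^{-2}\rangle\ge\Phi_1^2\Phi_2$. By Parseval's identity, $\Phi_1$ and $\Phi_2$ are Lipschitz in $\zeta$ with constants $m^{-1/2}$ and $2\delta^{-3}m^{-1/2}$.

Since $\mathbb E|G|^2=1$ and $\mathbb E|G|^4\le3$, Hölder's inequality gives $\mathbb E|G|\ge3^{-1/2}$. Hence $\mathbb E\Phi_1\ge1/4$. Both principal variances of $G(\nu)$ are at most 1, so
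$$\mathbb P(|G(\nu)|\le x)\ge1-e^{-x^2/2}\ge x^2/4\qquad(0\le x\le1).$$
Integrating against $2x^{-3}dx$ on $[\delta,1]$ gives $\mathbb E\Phi_2\ge\frac14\log(1/\delta)$.

By (F4), we have $\Phi_1\ge1/8$ and $\Phi_2\ge\frac18\log(1/\delta)$ outside probability
$$e^{-m/128}+\exp\big(-m\delta^6\log^2(1/\delta)/512\big).$$
Take $\log(1/\delta)=1024/\eta$. Then $\Phi_1^2\Phi_2\ge2/\eta$ outside probability $2e^{-m\delta^6}$, and (2) gives the first claim. An error implies $\rho_{X\to Y}\rho_{Y\to X}\ge\rho_{X\to Y}^2\ge s_{\min}^2$, which gives the second.

*(ii)* An error implies $\rho_{X\to Y}<1/2$ or $\rho_{X\to Y}\rho_{Y\to X}\ge1/4$. The upper bound follows from Lemma 6 and (i).

For the lower bound, choose $k\ge1$ with $s_k\ne0$ and consider $h_0(\nu)=e^{-2\pi\mathrm i\nu}(1+te^{-2\pi\mathrm ik\nu})$. For this transfer function,
$$\frac{\rho_{X\to Y}}{\rho_{Y\to X}}=\Big(1+\frac{2ts_k}{1+t^2}\Big)^2\,\frac{1+t^2}{1-t^2}=1+4ts_k+O(t^2).$$
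Fix a small $t$ for which this is below 1. By continuity there is $\delta>0$, independent of $m$, such that $\|G-h_0\|_\infty\le\delta$ forces an error. For $m>k$, (F4) gives
$$\mathbb P(\|G-h_0\|_\infty\le\delta)\ge e^{-m}\,\mathbb P(\|G\|_\infty\le\delta).$$
By (F3), the last event holds if the real and imaginary parts of $G$ are at most $\delta/4$ in absolute value at $7m$ points. By (F4), its probability is at least $\mathbb P(|\zeta_1|\le\delta/4)^{14m}$.

*(iii)* An error occurs exactly when $\rho_0^2\langle|\hat c|^{-2}\rangle\le1$. Apply Lemmas 3 and 5 with $n=m$, $u=c$, $\mu=0$ and $f=1$. They show that $\ell\le\langle|\hat c|^{-2}\rangle\le3\ell$ outside probability $O(\log\ell/\ell)$.

With $\sigma_i$ as in Lemma 6, let $H=m^{-1}\sum\sigma_i\zeta_i^2$. For $t>0$,
$$\mathbb P(H\le t)\le e^{1/2}\,\mathbb Ee^{-H/(2t)}=e^{1/2}\prod_i\Big(1+\frac{\sigma_i}{mt}\Big)^{-1/2}\le\sqrt{et}.$$
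Therefore, for every input,
$$\mathbb P(\rho_0\le\ell^{-1/2})\le\mathbb P(H\le2\ell^{-1/2})+\mathbb P(\|\zeta\|^2>2m)\lesssim\ell^{-1/4},$$
which gives the upper bound.

For the lower bound, fix $m$ and let $s$ run through the Fejér kernels. Then $\rho_0\to\hat c(0)^2$ uniformly in $c$. By (F1), $\mathbb P(\hat c(0)^2<(3\ell)^{-1/2})\gtrsim\ell^{-1/4}$, which dominates $\log\ell/\ell$. ∎

## E Proof of Theorem 3

It suffices to treat an arbitrary sequence of parameters, and we may pass to subsequences. Suppose a recursion of order $n$ has radius below $(\log n)^{-2}$. Raising the radius to this value changes $w_n$ by $o(1)$. On the event $\|\hat u\|_\infty\le\log n$, it changes the SDR by a factor $1+o(1)$. So we may assume that Section A applies to both recursions. We label their objects by $a$ and $b$.

Let $f=|\hat c|^2$. On $\mathcal G_a\cap\mathcal G_b$,
$$\rho_{X\to Y}=\frac{\langle fQ_aQ_b\rangle}{\langle Q_a\rangle\langle fQ_b\rangle}.$$
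Both factors of the denominator tend to 1 in probability, by Lemma 5. The numerator is symmetric in the two recursions, so assume $p\le q$. Along a subsequence, $w_p(r_a)$, $w_q(r_b)$ and $\log p/\log q$ converge. Call their limits $w_a$, $w_b$ and $\theta$.

If $\theta=0$, apply Lemma 5 to $Q_b$ with weight $fQ_a$. This is allowed because $\mathbb E\langle fQ_a\rangle\to1$ and, since $Q_a\lesssim p^2\log^{10}p$, eventually $\mathbb E\langle(fQ_a)^2\rangle\le p^5\le q^{1/4}$. The numerator therefore differs from $\langle fQ_a\rangle$ by a term tending to zero in probability, and tends to 1. From now on let $\theta>0$.

**Step 1: decomposition by levels.** We have $\mathcal B_a\subset\mathcal B_b$. By (4), the complement of $\mathcal B_a$ contributes $O(p^{-1/2}\log^{16}q)=o(1)$ to the mean of the numerator. Replace $f$ by $f_0=f1_{\mathcal B_a}$, and note that $\langle f_0\rangle\le1$ and $\mathbb E\langle f_0\rangle\to1$.

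For a subset $R$ of the rectangle $[x_{0,a},p]\times[x_{0,b},q]$, put
$$T(R)=\iint_R\frac{\langle f_0I^a_xI^b_y\rangle}{x^2y^2}\cdot\frac{4\,dx\,dy}{M_aM_b\,xy}.$$
On the good events, the term $n^{-2}$ in (3) is uniformly $o(|F|^{-2})$. So $\langle f_0Q_aQ_b\rangle$ is $1+o(1)$ times the value of $T$ on the whole rectangle. The measure $4\,dx\,dy/(M_aM_bxy)$ has total mass $O(\log^{10}q)$. Errors in the integrand whose mean is bounded by a negative power of $q$ are therefore negligible.

Introduce the coordinates
$$\alpha=\frac{\log_+(1/x)}{\log q},\qquad\beta=\frac{\log_+(1/y)}{\log q}.$$
By Lemma 3, the image of $\lambda_a\otimes\lambda_b$ converges weakly to
$$\omega=\big((1-w_a)\delta_0+w_a\,\mathrm{Unif}[0,\theta]\big)\otimes\big((1-w_b)\delta_0+w_b\,\mathrm{Unif}[0,1]\big).$$
Let
$$\psi(\alpha,\beta)=\max(\theta-\alpha-2\beta,\ 1-2\alpha-\beta).$$
For fixed small $\eta>0$, split the rectangle into
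$$R_+=\{\psi\ge\eta,\ \alpha\le\theta-\eta,\ \beta\le1-\eta\},\qquad R_-=\{\psi\le-\eta\},$$
and the remainder $R_0$.

**Step 2: concentration on $R_+$.** We have
$$\frac{I_x^aI_y^b-g_a(x)g_b(y)}{x^2y^2}=\xi_x^a\xi_y^b+\frac{g_b(y)}{y^2}\,\xi_x^a+\frac{g_a(x)}{x^2}\,\xi_y^b .$$
The last two terms have coefficients at most 1 and are controlled by (5). By independence and Lemma 4, the two-point function of the first term is $\lesssim(\chi^a+\phi^a_x)(\chi^b+\phi^b_y)$ in absolute value. Now $\chi^a,\chi^b\le2$, and
$$\int\phi_x^a\phi_y^b\le4\min\Big(\frac1{pxy^2},\frac1{qx^2y}\Big).$$
Arguing as for (5), the average of the three terms against $f_0$ has second moment
$$\lesssim p^{-1/2}+\frac1{px}+\frac1{qy}+\min\Big(\frac1{pxy^2},\frac1{qx^2y}\Big).$$
On $R_+$ this is at most $p^{-1/2}+q^{-\eta+o(1)}$. Hence $T(R_+)-(\lambda_a\otimes\lambda_b)(R_+)\to0$ in probability.

**Step 3: no contribution from $R_-$.** Suppose $I^a_x(\nu)I^b_y(\nu)=1$ for some $\nu\in\mathcal B_a$ and $(x,y)\in R_-$. Round $\alpha,\beta$ down to multiples $\alpha',\beta'$ of $\eta/6$. Then $\psi(\alpha',\beta')\le-\eta/2$. With $x'=q^{-\alpha'}$ and $y'=q^{-\beta'}$, we have
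$$|F_a(\nu)|\le x',\qquad|F_b(\nu)|\le y',$$
where a condition is omitted if its exponent is zero.

On the good events, these conditions hold with $2x'$ and $2y'$ on a subinterval of $\mathcal B_a$ of length $\gtrsim\min(x'/p,y'/q)/\log q$. For fixed $(\alpha',\beta')$, the subset of $\mathcal B_a$ where the relaxed conditions hold has expected length $\lesssim x'^2y'^2$, by Lemma 1(a) and independence. Markov's inequality bounds the probability by a constant times
$$\max\big(px'y'^2,\ qx'^2y'\big)\log q\le q^{-\eta/2+o(1)}.$$
There are only $O(\eta^{-2})$ pairs $(\alpha',\beta')$. So $T(R_-)=0$ with probability tending to one.

**Step 4: the remainder.** By (4), $\mathbb ET(R_0)\le(\lambda_a\otimes\lambda_b)(R_0)+o(1)$. The image of $R_0$ lies in the closed set
$$\{|\psi|\le\eta\}\cup\{\alpha\ge\theta-\eta\}\cup\{\beta\ge1-\eta\}.$$
The function $\psi$ is strictly decreasing in each variable and $\psi(0,0)=1$, so $\omega(\psi=0)=0$. The $\omega$-measure of the closed set therefore tends to zero with $\eta$. Also $\{\psi>0\}\setminus R_+\subset R_0$. Letting $q\to\infty$ and then $\eta\to0$, we find that the numerator converges in probability to $\omega(\psi>0)$.

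**Step 5: the value of the limit.** On the two axes, $\psi>0$ holds $\omega$-almost everywhere. Hence
$$\omega(\psi>0)=1-w_aw_b\,(1-A/\theta),$$
where $A$ is the area of $\{\psi>0\}$ in $[0,\theta]\times[0,1]$.

For $\theta\le1/2$, this set is $\{2\alpha+\beta<1\}$ and $A=\theta-\theta^2$. For $\theta\ge1/2$, it is the quadrilateral with vertices
$$(0,0),\quad(\theta,0),\quad\Big(\frac{2-\theta}3,\frac{2\theta-1}3\Big),\quad(0,1),$$
and $A=(1-\theta+\theta^2)/3$. In both cases $1-A/\theta=\Psi(\theta)$. ∎

## F Proof of Corollary 1

**Lemma 8.** *If $n\to\infty$ and $w_n(r)$ stays bounded away from zero, the probability that the recursion with coefficients $ru$ is causal tends to zero.*

*Proof.* The hypothesis implies $\mu^2\le2\log\ell$ for large $n$. If the recursion is causal, Jensen's formula gives $\langle\log|F|\rangle=\log\mu$. On $\mathcal G$ we have
$$\langle\log|F|\rangle=\log(2\ell)-\int_{x_0}^{2\ell}\langle I_x\rangle\,\frac{dx}x .$$
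For $x\le2\ell$, (5) and the bound $O(n^{-1/2})$ on the length of $\mathcal B^c$ give $\mathbb E|\langle I_x\rangle-g(x)|\lesssim\ell^2n^{-1/4}$. Thus, with probability tending to one,
$$\langle\log|F|\rangle\ge\mathbb E\log\min(|\mu-Z|,2\ell)-n^{-1/5}\ge\mathbb E\log|\mu-Z|-2n^{-1/5}.$$
Averaging over the argument of $Z$ gives
$$\mathbb E\log|\mu-Z|=\mathbb E\log\max(\mu,|Z|)\ge\log\mu+e^{-4\mu^2}\log2\ge\log\mu+\ell^{-8}\log2 .$$
So $\langle\log|F|\rangle>\log\mu$ with probability tending to one. ∎

*Proof of Corollary 1.* In (a) both weights tend to 1, and $\Psi(1)=2/3$.

For (b), fix $\varepsilon>0$ and consider the event that both recursions are causal and $|\rho_{X\to Y}-1|>\varepsilon$. Along sequences of radii with $w_p(r_a)w_q(r_b)\to0$, its probability tends to zero by Theorem 3. Along sequences with this product bounded away from zero, it tends to zero by Lemma 8. The convergence is therefore uniform in the radii. Integrate over the radii and divide by the probability of causality.

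For (c), Theorem 3 and $\Psi\le2/3$ give $\rho_{X\to Y}\ge1/4$ with probability tending to one. An error then requires $\rho_{X\to Y}\rho_{Y\to X}\ge1/16$, whose probability tends to zero by Theorem 2(i). ∎
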